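# The Optimal Noise Tolerance of Separable Convolutive Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much noise any algorithm can withstand in separable convolutive nonnegative matrix factorization (CNMF). The guarantee of Degleris and Gillis for their LECS algorithm weakens like $T^{-1/2}$ with the length $T$ of the recording. We first show that one of its hypotheses must be strengthened: as stated, it admits inputs on which exponentially small noise defeats every algorithm. Under the repaired hypothesis, we find the optimal tolerance up to a universal constant, simultaneously in all six parameters of the problem. It exceeds the LECS bound by a factor $\kappa^2/\sqrt{\delta}$, where $\kappa$ is a condition number and $\delta$ measures how distinct the activations are. In particular, the factor $T^{-1/2}$ is necessary, even if the number of noisy columns does not grow with $T$. If the recording ends in silence, the optimal rate becomes $T^{-1/3}$. If every motif starts from silence once, it no longer depends on $T$. One polynomial-time algorithm attains all three rates.

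## 1 Introduction

Nonnegative matrix factorization (NMF) explains the columns of an $N\times T$ matrix $X$ as nonnegative mixtures of a few vectors. When the columns are ordered in time, it is natural to look for short recurring sequences. Convolutive NMF (CNMF) [10] writes $X$ as a superposition of delayed, rescaled copies of $K$ *motifs*, each made of $L$ consecutive *frames*. It is used on audio and on neural recordings [7, 10].

NMF is tractable when every basis vector appears among the columns of $X$, a property called separability [1]. The effect of noise on separable NMF has been studied closely. Gillis and Vavasis [5] analyzed the successive projection algorithm (SPA), Barbarino and Gillis [2] showed that its error bound is tight, and Gillis and Luce [4] proved a tight noise bound for a linear program.

Degleris and Gillis [3] extended separability to CNMF. Their algorithm, LECS, finds the frames with SPA, estimates their coefficients, and then clusters and sorts them. In the notation of Section 2, its guarantee allows noise of order

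$$
\frac{\sigma\,\delta}{\kappa^{2}\,\Gamma\sqrt{KLT}} \tag{1}
$$

in each column. Here $\sigma$ and $\kappa$ are the least singular value and the condition number of the frame matrix, $\Gamma$ is the dynamic range, and $\delta$ measures the dissimilarity of the activations. We know of no later improvement of (1), and of no lower bound. The minimax results of [9] concern denoising a convolutional signal, which does not require identifying its motifs.

The bound (1) raises three questions. The first is whether a longer recording can really be harder to factor, since the noise bound for SPA does not involve $T$. The second is which of the other factors are needed. The third, raised in the conclusion of [3], is whether using the convolutive structure to locate the frames would increase the tolerance.

### 1.1 Contribution and Outline of the Paper

We answer these questions in the worst case. The lower bounds in the table hold for all algorithms, whatever their running time, in the parameter ranges given in the theorems.

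| Assumption on the activations | Optimal noise tolerance | Theorems |
|---|---|---|
| Sequential uniqueness as stated in [3] | can be below $8\cdot 2^{-T/L}$ | 1 |
| Repaired sequential uniqueness | $\Theta\big(\sigma\sqrt{\delta}/(\Gamma\sqrt{KLT})\big)$ | 2(a), 3 |
| The same, and the last column is silent | $\Theta\big((\delta/T)^{1/3}\big)$ for fixed $K,L,\sigma,\Gamma$ | 2(b), 4 |
| Each motif starts from silence once | $\Theta\big(\sigma/(\Gamma\sqrt K)\big)$ | 2(c), 5 |

Thus $\kappa^2$ can be removed from (1) and $\delta$ can be replaced by $\sqrt\delta$, but nothing else can be improved. Our algorithm locates the frames without using the order of the columns. In the second and fourth rows, using that order in the location step can therefore gain at most a constant factor. The dependence on $T$ comes entirely from deciding which frames *begin* a motif.

Our location step adapts the robust loner test of Arora et al. [1], and the plan of locating frames before ordering them comes from [3]. The lower bounds follow the standard method of exhibiting two indistinguishable models. Shift ambiguity is familiar in blind deconvolution [6]. Our examples use a cyclic form of it that survives separability and full rank.

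Section 2 states the assumptions and gives the counterexample. Section 3 describes the algorithm and its guarantees, whose proofs are in the Appendix. Section 4 proves the matching lower bounds.

**Notation.** The entries of a row vector $h\in\mathbf R^T$ are $h(1),\dots,h(T)$. We write $z^ah$ for $h$ delayed by $a$ steps: zeros enter on the left, and entries pushed past $T$ are discarded. Polynomials in $z$ act accordingly. The *energy* of $h$ is $\|h\|_2^2$. The $i$th unit vector is $e_i$, the pseudoinverse of $V$ is $V^\dagger$, and $\|E\|_{1,col}$ is the largest 1-norm of a column of $E$. A cosine involving a zero vector is taken to be $0$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive universal constants. Throughout, $L\ge2$.

## 2 Problem Setup and the Assumptions

### 2.1 The Normalized Factorization

A *model* consists of nonzero frames $w_{k\ell}\in\mathbf R^N_+$ and activations $h_k\in\mathbf R^{T}_+$, for $1\le k\le K$ and $1\le\ell\le L$. It generates

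$$
X=\sum_{k=1}^K w_kh_k,\qquad\text{where } w_k=\sum_{\ell=1}^L w_{k\ell}\,z^{\ell-1}.
$$

We observe $\tilde X=X+E$ with $\|E\|_{1,col}\le\epsilon$.

A *label* is a pair $i=(k,\ell)$. It is an *onset* if $\ell=1$ and *final* if $\ell=L$. The successor of a non-final label is $i^+=(k,\ell+1)$. Let $V$ have columns $v_i=w_{k\ell}/\|w_{k\ell}\|_1$, and let $G$ have rows $g_i=\|w_{k\ell}\|_1z^{\ell-1}h_k$. These are the matrices $V'$ and $G'$ of [3]. Then $X=VG$ and

$$
g_{i^+}=r_i\,zg_i,\qquad r_i=\|w_{k,\ell+1}\|_1/\|w_{k\ell}\|_1 . \tag{2}
$$

The columns of $X,\tilde X,G$ are $x_t,\tilde x_t,g(t)$, all set to zero for $t=0$. We put $\mu_t=\|x_t\|_1=\|g(t)\|_1$.

### 2.2 Separability and Three Further Conditions

**Definition 1.** A model is *$(\sigma,\Gamma)$-separable* if it satisfies the following conditions.

- **(A) [Separable]** Each label $i$ has an *anchor*: a time $t_i<T$ with $g(t_i)=a_ie_i$ and $a_i\ge1$.
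- **(B) [Full rank]** $V$ has rank $KL$, and $\sigma_{\min}(V)\ge\sigma>0$.
- **(C) [Bounded range]** $\|g(t)\|_2\le\Gamma$ for all $t$.

The bound $a_i\ge1$ fixes the unit in which noise is measured. The requirement $t_i<T$ is not in [3]; it ensures that we see what follows each anchor. Note that $\sigma\le1\le\Gamma$. Applying (2) at the anchors of $i$ and $i^+$ gives

$$
1/\Gamma\le r_i\le\Gamma. \tag{3}
$$

We combine Definition 1 with one or two of the following conditions.

- **(U) [Sequentially unique]** $\cos(z^ah_k,z^bh_{k'})\le1-\delta$ whenever $(k,a)\ne(k',b)$ and $0\le a,b<2L$. Here $0<\delta\le 1$.
- **(E) [Silent ending]** $x_T=0$.
- **(R) [Rests]** For each $k$ there is a time $t$ with $x_{t-1}=0$ and $g_{(k,1)}(t)\ge1$.

Condition (U) implies the sequential uniqueness condition of [3]. That condition also compares distinct rows at lags below $2L$, but it compares a row with itself only at lags below $L$.

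**Definition 2.** A vector $\hat v$ *matches* the label $i$ if $\|V^\dagger\hat v-e_i\|_2\le1/4$. An algorithm *recovers the motifs* if it outputs $K$ sequences of $L$ vectors such that, after permuting the sequences, the $\ell$th vector of the $k$th sequence matches $(k,\ell)$. The *tolerance* of a class of models is the supremum of the $\epsilon$ for which some algorithm recovers the motifs of every model in the class, for every admissible $E$. The algorithm may know $\epsilon$ and the parameters of the class.

This definition asks only for rough estimates of the frames, in the right order. Our algorithm delivers more.

### 2.3 Why Sequential Uniqueness Must Be Strengthened

Theorem 3 of [3] concerns a separable, full-rank model that is sequentially unique in the sense of [3]. Take $\sigma=\sigma_{\min}(V)$, $\Gamma=\max_t\|g(t)\|_2$, and a threshold $t_0>1$, and suppose that some anchor column has 2-norm above $1$. The theorem assumes

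$$
\epsilon+t_0<\min_i a_i,\qquad \rho:=\frac{C_a\sigma}{\sqrt{KL}\,\kappa^2}-\frac{\epsilon}{t_0}>0,\qquad \epsilon<\frac{C_b\,\rho\,\delta}{\Gamma\sqrt T}, \tag{4}
$$

where $C_a,C_b$ are universal constants. It concludes that LECS estimates each $h_k$ with cosine at least $1-\delta/2$. When $t_0$ and $\min_ia_i$ are of order one, (4) is the bound (1).

**Theorem 1 (Exponentially small noise).** *Let $K=1$, $L\ge5$ and $T\ge3L$. There are a matrix $\tilde X$ and $L$ models with the following properties. Each model satisfies the assumptions of [3], with $\sigma=\kappa=\delta=1$, $\Gamma=4$, all $a_i\ge2$, and $\|\tilde X-X\|_{1,col}<8\cdot2^{-T/L}$. The models order their frames differently, and their activations are pairwise orthogonal. Hence, for large $T$, no algorithm has the guarantee stated in [3, Theorem 3].*

*Proof.* Let $N=L$ and $\omega=2^{1/L}$, and read the indices of unit vectors modulo $L$. Put $\tilde x_t=4\omega^{t-T}e_t$. For $q=1,\dots,L$, model $q$ has frames $\omega^{\ell-1}e_{q+\ell-1}$. Its activation is $4\omega^{t-T}$ at times $t\equiv q \pmod L$ and zero elsewhere.

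Then $x_t=\tilde x_t$ for $t\ge q$, and $x_t=0$ for $t<q$, which gives the noise bound. The matrix $V$ is a permutation matrix, and the times $T-L,\dots,T-1$ are anchors with $a_i\ge2$. The delays of an activation by $0,\dots,L-1$ have disjoint supports, so the condition of [3] holds with $\delta=1$.

With $t_0=3/2$ and $\epsilon=8\cdot 2^{-T/L}$, (4) holds for large $T$. But the $L$ activations are orthogonal, so any estimate has cosine at most $L^{-1/2}<1/2$ with one of them. ∎

The motif is played in a loop that fades in, so its starting frame cannot be seen. The gap in [3] is in the sorting lemma, which compares a row with itself at lags that can reach $L$ and beyond. Condition (U) covers these lags. The example does not contradict the noiseless results of [3].

## 3 The Algorithm and Its Recovery Guarantees

### 3.1 Description of the Algorithm

Put

$$
\eta=\epsilon/\sigma,\qquad \zeta=\eta\,\Gamma\sqrt K,\qquad \xi=80\,\eta\,\Gamma\sqrt{KL}.
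$$

The algorithm has four steps. Distances in the first step are in the 1-norm.

- **Locate.** Let $\mathcal T=\{t<T:\|\tilde x_t\|_1\ge1/2\}$, and put $y_t=\tilde x_t/\|\tilde x_t\|_1$ for $t\in\mathcal T$. Let $Y$ be the convex hull of these vectors. For $s,t\in\mathcal T$, write $s\succ t$ if $y_s$ is within $8\epsilon$ of $\frac12y_t+\frac12Y$. Call $t$ a *loner* if no point of $\operatorname{conv}\{y_s:s\not\succ t\}$ is within $8\epsilon$ of $y_t$. Join two loners if $\succ$ holds in either direction. By Lemma A.1 there is one connected component $\mathcal C_i$ for each label $i$, although the algorithm does not yet know which is which. Choose any $\tau_i\in\mathcal C_i$ and put $\hat v_i=y_{\tau_i}$.

- **Estimate.** For each $t$, minimize $\|\tilde x_t-\sum_s\pi_sy_s\|_1$ over weights $\pi_s\ge0$ on the loners, subject to $\sum_s\pi_s\le\|\tilde x_t\|_1+\epsilon$. Put $\hat g_i(t)=\sum_{s\in\mathcal C_i}\pi_s$, and $\hat g_i(0)=0$.

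- **Find the onsets.** The rule depends on the assumption.
  - (a) Under (U), take the $K$ components $j$ with the largest values of $\min_i\angle(z\hat g_i,\hat g_j)$.
  - (b) Under (U) and (E), put $f_i=\hat g_i/\|\hat g_i\|_\infty$, and draw an arc $i\to j$ if $\|zf_i-f_j\|_\infty\le4\xi$. The graph will be a disjoint union of paths. Take the vertices in positions $1,L+1,2L+1,\dots$ of each path.
  - (c) Under (R), take the $K$ components $j$ with the largest values of $\max\{\hat g_j(t):\|\tilde x_{t-1}\|_1\le\epsilon\}$.

- **Chain.** Define the forward and backward scores
$$
F_{ij}=\hat g_j(\tau_i+1)/\|\tilde x_{\tau_i}\|_1,\qquad B_{ij}=\hat g_i(\tau_j-1)/\|\tilde x_{\tau_j}\|_1 .
$$
From each onset take $L-1$ steps, each time moving from $i$ to the non-onset $j$ that maximizes $\max(F_{ij},B_{ij})$. Put $\hat r_i=F_{ij}$ if $F_{ij}\ge B_{ij}$, and $\hat r_i=1/B_{ij}$ otherwise. Output the vectors $\hat v_i$ along each chain.

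The algorithm solves $O(T^2)$ linear programs. It runs in polynomial time, but it is slower than LECS.

### 3.2 Guarantees for the Noisy Problem

**Theorem 2 (Recovery).** *There is a universal $c>0$ such that the algorithm recovers the motifs of a $(\sigma,\Gamma)$-separable model in each of these cases:*

*(a) (U) holds and* $\displaystyle \epsilon\le \frac{c\,\sigma\sqrt\delta}{\Gamma\sqrt{KLT}}$;

*(b) (U) and (E) hold and* $\displaystyle \epsilon\le \frac{c\,\sigma}{\Gamma\sqrt{KL}}\min\Big\{\frac1\Gamma,\Big(\frac{\delta}{KT}\Big)^{1/3}\Big\}$;

*(c) (R) holds and* $\displaystyle \epsilon\le \frac{c\,\sigma}{\Gamma\sqrt K}$.

*In each case $\|\hat v_i-v_i\|_1\le68\eta$, $|\hat g_i(t)-g_i(t)|\le40\eta(1+\mu_t)$, and $|\hat r_i/r_i-1|=O(\zeta)$. In case (a), also $\cos(\hat g_{(k,1)},h_k)\ge1-\delta/32$ for every $k$.*

The proof is in the Appendix. It uses (U) only for $b=0$ and $1\le a\le L$, whereas the examples for Theorems 3 and 4 satisfy all of (U).

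## 4 Matching Lower Bounds

### 4.1 A Common Set of Frames

Let $\sigma\le1/2$ and $N=KL+1$. Let $U$ be the matrix with columns

$$
u_i=(1-2\sigma)e_0+2\sigma e_i,\qquad i=1,\dots,KL.
$$

Then $\|u_i\|_1=1$, $\|u_i-u_j\|_1=4\sigma$ for $i\ne j$, and $\sigma_{\min}(U)\ge2\sigma$.

Let $0\le\theta\le1/8$. Call a model *$\theta$-perturbed* if its frames can be listed so that the $i$th is a positive multiple of $u_i$ or of $u_i+\theta u_{j(i)}$, and $\theta^2\,|\{i:j(i)=j\}|\le1/64$ for every $j$. We call $i$ the *base* of that frame.

**Lemma 4.1.** *A $\theta$-perturbed model satisfies (B). Suppose two such models generate $X$ and $X'$, and their motifs give different sets of base sequences. Then every class containing both has tolerance at most $\|X-X'\|_{1,col}$.*

*Proof.* Order the columns of $V$ by base. Then $V=UM$ with $M=(I+\Delta)D$, where $D$ is diagonal with entries in $[8/9,1]$, and $\Delta\Delta^\top$ is diagonal with entries at most $1/64$. The singular values of $M$ therefore lie in $[7/9,9/8]$, which proves (B).

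We have $V^\dagger=M^{-1}U^\dagger$ and $\|Me_i-e_i\|_2\le\sqrt2/9$. If $\hat v$ matches the frame with base $i$, then

$$
\|U^\dagger\hat v-e_i\|_2\le 9/32+\sqrt2/9<1/2 .
$$

So $\hat v$ determines $i$, whichever model is meant, and no output is correct for both models. The input $\tilde X=X$ is admissible for both when $\epsilon\ge\|X-X'\|_{1,col}$. ∎

To verify (U), we use the following consequence of the Cauchy–Schwarz inequality. If a fraction $\varphi$ of the energy of $f$ lies at times where $f'$ vanishes, then

$$
\cos(f,f')\le\sqrt{1-\varphi}\le1-\varphi/2. \tag{5}
$$

### 4.2 Sequential Uniqueness Alone

**Theorem 3 (Square-root law).** *Let $K\ge3$, $\sigma\le1/2$, $\Gamma\ge2$, $\delta\le1/1200$, and $T\ge CL\big(K+\log\frac{\Gamma T}{\sigma\delta}\big)$ for a sufficiently large $C$. The $(\sigma,\Gamma)$-separable models that satisfy (U) have tolerance*

$$
O\!\left(\frac{\sigma\sqrt\delta}{\Gamma\sqrt{KLT}}\right).
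$$

*This remains true if $E$ has at most $KL$ nonzero columns. It also remains true if the goal is instead, as in [3], to estimate every $h_k$ with cosine at least $1-\delta/2$.*

We start from a loop as in Theorem 1, which violates (U). To restore (U), we add a long, faint *hum* to its activation. Heard alone, the hum would reveal which frame comes first. We therefore play loud *masking* motifs at the same time. A small change in their frames cancels the evidence from the hum exactly, and this change is visible only at their quiet anchors.

*Proof.* Put

$$
m=\lfloor (K-1)/2\rfloor\ge K/4,\qquad n=\lfloor T/4\rfloor,\qquad q=\lfloor T/(4L)\rfloor,\qquad \alpha=\frac{\Gamma}{8\sqrt{KL}},
$$

and let $\Omega=1+z+\dots+z^{L-1}$.

**The masking signals.** For $k=1,\dots,m$, let $\beta_k$ and $\gamma_k$ consist of independent fair bits at times $1,\dots,n$, followed by zeros. Define

$$
d_k^+=\alpha(2z^L\beta_k+\gamma_k),\qquad d_k^-=\alpha(\beta_k+\gamma_k).
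$$

We claim that the bits can be fixed so that:

1. every $\beta_k$ has at least $n/4$ ones;
2. if $f$ and $f'$ are the vectors $z^ad_k^\pm$ for two different choices of $(k,\pm,a)$ with $0\le a<2L$, then $f(t)\ge\alpha$ and $f'(t)=0$ for at least $n/32$ times $t\le n$.

For $3L<t\le n$, each of $f(t)$ and $f'(t)$ depends on a pair of bits, and the two pairs are different. With probability $1/8$, both bits of $f'(t)$ are zero and a chosen bit used only by $f(t)$ is one. The number of $t\in(3L,n]$ with $f(t)\ge\alpha$ and $f'(t)=0$ thus has mean at least $(n-3L)/8\ge n/16$. It depends on at most $4n$ bits, and each bit changes it by at most $2$.

By McDiarmid's inequality [8], such a function falls $x$ below its mean with probability at most $\exp(-x^2/(8n))$. Take $x=n/32$. By the same inequality, item 1 fails for a given $k$ with probability at most $e^{-n/8}$. There are $O(K^2L^2)$ events and $n$ is a large multiple of $KL$, so a union bound proves the claim.

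**The loop and the hum.** Let $\lambda(T-1-iL)=2^{1-i}$ for $i=0,\dots,q$, and let $\lambda$ vanish elsewhere. Then $(2z^L-1)\lambda$ has just one nonzero entry, equal to $-2^{1-q}$. Define

$$
\psi=\theta\alpha\,\Omega\sum_{k=1}^m\beta_k,\qquad h=\lambda+\psi,
$$

where $\theta>0$ is chosen so that $\|\psi\|_2=J:=9\sqrt\delta\le1/2$. The vector $\psi$ has at most $2n$ nonzero entries, and their sum is at least $\theta\alpha Lmn/4$. Hence $\theta\alpha Lmn/4\le J\sqrt{2n}$, that is,

$$
\theta=O\!\left(\frac{\sqrt\delta}{\Gamma\sqrt{KLT}}\right). \tag{6}
$$

In particular $\theta^2mL\le1/64$, since $T\ge C$.

**The two models.** In the first model, motif 1 is $w=(u_1,\dots,u_L)$, with activation $h$. In the second, it is $w'=(u_2,\dots,u_L,2u_1)$, with activation $zh$. Note that

$$
zw'-w=u_1(2z^L-1). \tag{7}
$$

Split the other $u_i$ into $K-1$ motifs, in the same way in both models. Use $2m$ of them as masks, with activations $d_k^+$ and $d_k^-$. In the first model, add $\theta u_1$ to every frame of the $+$ masks. In the second, add $\theta u_1$ to every frame of the $-$ masks.

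Finally, give each motif $k\ge2$ a *solo*, that is, a single extra spike at time $n+4Lk$. The solo of a mask has height $1$ in the model where the mask is perturbed, and height $1+\theta$ in the other. If one motif is left over, its activation is just a solo of height $1$.

The masking signals and the hum come first, then the solos, then the loop. These parts do not overlap, even after delays of up to $2L$. Both models are $\theta$-perturbed, and their base sequences differ.

**The noise.** By (7), the hum and the masking signals contribute

$$
u_1(2z^L-1)\psi-\theta u_1\Omega\sum_{k=1}^m(d_k^+-d_k^-)=0
$$

to $X'-X$. The loop contributes one column, of 1-norm $2^{1-q}\le\sigma\delta/(\Gamma T)$. Each of the $2mL$ solo columns of the masks contributes a vector $\pm\theta(u_1-u_i)$, of 1-norm $4\sigma\theta$. So $X'-X$ has at most $KL$ nonzero columns, and by (6) their norms obey the claimed bound.

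**Conditions (A) and (C).** The solos give anchors for the motifs $k\ge2$. The unit spike of $\lambda$ gives anchors for motif 1, before time $T$ in both models. While the hum and the masking signals play,

$$
\|g(t)\|_2\le\tfrac98\cdot3\alpha\sqrt{KL}+2J\le\Gamma/2+1\le\Gamma .
$$

At all other times $\|g(t)\|_2\le2$.

**Condition (U).** The delayed activations of a leftover motif are orthogonal to each other and to all the rest.

Consider two delayed mask activations $f$ and $f'$. The solo of $f$ lies where $f'$ vanishes. The rest of $f$ has energy at most $18\alpha^2n$, of which at least $\alpha^2n/32$ lies where $f'$ vanishes. By (5), $\cos(f,f')\le1-1/1152\le1-\delta$.

It remains to treat $f=z^ah$ with $0\le a\le2L$, a range that covers both models. Put $A=\|z^a\lambda\|_2$, so that $1/2\le A\le4/\sqrt3$. Suppose $f'$ is a delayed mask activation, or $f'=z^bh$ with $b\not\equiv a\pmod L$. Then $f'$ vanishes on the support of $z^a\lambda$, so (5) applies with $\varphi=A^2/(A^2+J^2)\ge1/2$.

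Within one model, two delays differ by less than $2L$. The only case left is therefore $f'=z^{a+L}h$. Since $z^L\lambda\le\lambda/2$ entrywise, we have $A':=\|z^{a+L}\lambda\|_2\le A/2$. Apply the Cauchy–Schwarz inequality to the loop and to the hum separately. This shows that $\cos(f,f')$ is at most the cosine between the plane vectors $(A,J)$ and $(A',J)$. The sine between these vectors is

$$
\frac{J(A-A')}{\sqrt{A^2+J^2}\sqrt{A'^2+J^2}}\ge\frac{JA}{2(A^2+1)}\ge\frac J6 .
$$

Hence $\cos(f,f')\le1-J^2/72\le1-\delta$.

**Conclusion.** Lemma 4.1 now bounds the tolerance. For the last assertion, every activation of the second model vanishes on the support of $\lambda$. By (5), each makes an angle of at least $\pi/4$ with $h$. As $2\arccos(1-\delta/2)<\pi/4$, no estimate of the activations is accurate for both models. ∎

Because so few columns differ, the obstruction persists under random noise.

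**Corollary 4.2.** *Take the parameters of Theorem 3, and let $E$ have independent centered Gaussian entries with standard deviation $\nu\ge C\sigma\sqrt\delta/(\Gamma\sqrt T)$. Then every algorithm fails with probability at least $1/3$ on some model of the class.*

*Proof.* The two models satisfy $\|X-X'\|_F=O(\sigma\sqrt\delta/(\Gamma\sqrt T))$. The total variation distance between the two laws of $\tilde X$ is at most $\|X-X'\|_F/(2\nu)\le1/3$. No output is correct for both models, so the two failure probabilities sum to at least $2/3$. ∎

### 4.3 Recordings That End in Silence

The loop above grows geometrically until the recording cuts it off. Under (E) it must also fade out. It can then change only slowly, so it carries more energy and needs a louder hum.

**Theorem 4 (Cube-root law).** *Fix $K\ge1$, $L$, $\sigma\le1/2$, $\Gamma\ge1$ and $\delta\le1/4$. For all large $T$, the $(\sigma,\Gamma)$-separable models that satisfy (U) and (E) have tolerance $O\big((\delta L/T)^{1/3}\big)$.*

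*Proof.* Let $m=\lfloor T/(16L)\rfloor$ and $n=\lfloor(m/(4\delta))^{1/3}\rfloor$. Let $h$ be supported on the times $1,L+1,2L+1,\dots$, where it takes the values

$$
\tfrac1n,\tfrac2n,\dots,\tfrac{n-1}n,\,1,\,\tfrac{n-1}n,\dots,\tfrac1n,
$$

then $m$ copies of $(0,0,0,\tfrac1n)$, and then zeros. For large $T$, its support ends before $T/2$.

For $0\le q<L$, model $q$ has first motif $(u_{q+1},\dots,u_L,u_1,\dots,u_q)$, with activation $z^qh$. The other $u_i$ form $K-1$ motifs common to all the models. Motif $k\ge2$ has a single unit spike, at time $\lceil T/2\rceil+4Lk$. Conditions (A), (B), (C) and (E) are immediate for large $T$.

For (U), only two delays of $h$ need to be compared. The rise and fall has energy at most $n$. The $m$ isolated spikes have total energy $m/n^2$, and they lie where the other delay vanishes. So (5) applies with $\varphi\ge m/(n^3+m)\ge2\delta$.

The data of models $q$ and $0$ differ by

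$$
\Big(\sum_{\ell\le q}u_\ell z^{\ell-1}\Big)(z^L-1)h .
$$

The vector $(z^L-1)h$ is supported on one residue class modulo $L$, and its entries have magnitude at most $1/n$. Each column of the difference thus has 1-norm at most $1/n$. Apply Lemma 4.1 with $\theta=0$. ∎

### 4.4 Recordings with Rests

Rests reveal the onsets. What can still go wrong is that two motifs exchange their endings.

**Theorem 5 (Length-free law).** *Let $K\ge6$, $\sigma\le1/2$, $\Gamma\ge16$ and $T\ge3KL$. The $(\sigma,\Gamma)$-separable models that satisfy (R) have tolerance at most $24\sigma/(\Gamma\sqrt K)$.*

*Proof.* Put $m=\lfloor(K-2)/4\rfloor\ge K/9$, $\alpha=\Gamma/(2\sqrt m)$ and $\theta=2/(\Gamma\sqrt m)$. Then $m\alpha\theta=1$ and $\theta^2m\le1/64$.

Split the $u_i$ into $K$ motifs, and call the first two $P=(a_1,\dots,a_L)$ and $Q=(b_1,\dots,b_L)$. In the second model, replace them by

$$
P'=(a_1,\dots,a_{L-1},b_L),\qquad Q'=(b_1,\dots,b_{L-1},a_L).
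$$

From the other motifs form four groups of $m$ masks. The recording consists of the following passages, each followed by a silent column, and is padded with zeros. Times are relative to the passage.

1. Play $P$ in the first model and $P'$ in the second, at time $1$ with height $1$. Play group 1 at time $L$ with height $\alpha$. To the first frame of each of its masks, add $\theta b_L$ in the first model and $\theta a_L$ in the second. Apart from the unperturbed mask frames, both models produce $a_1,\dots,a_{L-1},a_L+b_L$.
2. Play $P$ in the first model and $Q'$ in the second, at time $1$ with height $1$. Play group 2 at time $0$ with height $\alpha$. For each $\ell<L$, add to frame $\ell+1$ of its masks the vector $\theta b_\ell$ in the first model and $\theta a_\ell$ in the second. Apart from the unperturbed mask frames, both models produce $a_1+b_1,\dots,a_{L-1}+b_{L-1},a_L$.
3. Repeat these two passages with groups 3 and 4, exchanging $a$ with $b$ and $P$ with $Q$.
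4. Play each of the $K-2$ other motifs alone, with height $1$.

This takes at most $2L(K+2)\le T$ columns. In both models, passage 1 gives a rest and anchors for $a_1,\dots,a_{L-1}$, and passage 2 gives an anchor for $a_L$. The remaining passages give all other anchors and rests. Also $\|g(t)\|_2^2\le1+m(9\alpha/8)^2\le\Gamma^2$.

In each model, a given $u_j$ is added to at most $m$ frames, so both models are $\theta$-perturbed. Their data differ only in item 4, by columns $\pm\theta(a_\ell-b_\ell)$. These have 1-norm $4\sigma\theta\le24\sigma/(\Gamma\sqrt K)$, and Lemma 4.1 applies. ∎

## 5 Conclusion

We have determined how far the noise guarantee of [3] can be improved. Once its uniqueness hypothesis is repaired, the bound can be raised by a factor of order $\kappa^2/\sqrt\delta$ and by no more. The frames can be located at noise level $c\sigma$, and chained from known onsets at level $c\sigma/(\Gamma\sqrt K)$. Any further loss comes from finding the onsets, which is why silence changes the rate.

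Two questions remain. The cube-root law is sharp in $T$ and $\delta$, but we have not found its exact dependence on $K,L,\sigma$ and $\Gamma$. Also, the example in Theorem 3 moves just one frame from the start of a motif to its end. An algorithm that is allowed to misplace several frames might achieve a better dependence on $K$ and $L$.

## A Appendix

### A.1 Location and Estimation

Assume $\eta\le1/200$, and recall that $\epsilon\le\eta$. For $t\in\mathcal T$, let $p_t=g(t)/\mu_t$, a probability vector. Every anchor lies in $\mathcal T$, with $p_{t_i}=e_i$. Moreover

$$
\|y_t-Vp_t\|_1\le2\epsilon/\|\tilde x_t\|_1\le4\epsilon. \tag{8}
$$

**Lemma A.1 (Location).** *The components can be indexed by the labels so that $t_i\in\mathcal C_i$, and $p_t(i)\ge1-32\eta$ for all $t\in\mathcal C_i$. Consequently $\hat v_i$ matches $i$, and $\|\hat v_i-v_i\|_1\le68\eta$.*

*Proof.* By (8) and (B), we have two facts.

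(i) If two convex combinations of the $p_t$ are equal, the corresponding combinations of the $y_t$ are within $8\epsilon$.

(ii) If two convex combinations of the $y_t$ are within $8\epsilon$, the corresponding combinations of the $p_t$ differ by at most $16\eta$ in each entry.

If $p_s(i)\ge1/2$, then $2p_s-e_i$ is a convex combination of the vectors $p_{t_j}$, so $s\succ t_i$ by (i). Thus $p_s(i)<1/2$ whenever $s\not\succ t_i$. Since $16\eta<1/2$, (ii) shows that $t_i$ is a loner.

Now let $t$ be any loner. By (i), $y_t$ is within $8\epsilon$ of $\sum_ip_t(i)y_{t_i}$, so $t_i\succ t$ for some $i$. Entry $i$ in (ii) then gives $1\le\frac12p_t(i)+\frac12+16\eta$, that is, $p_t(i)\ge1-32\eta$. This determines $i$, which we call the type of $t$. It also gives $t\succ t_i$, so the loners of type $i$ are connected.

If $s\succ t$ and $t$ has type $i$, then (ii) gives

$$
p_s(i)\ge\tfrac12p_t(i)-16\eta\ge\tfrac12-32\eta>32\eta .
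$$

So $s$ is not a loner of another type, and the components are exactly the types.

Finally, (8) gives $\|V^\dagger\hat v_i-e_i\|_2\le4\eta+32\sqrt2\,\eta\le1/4$ and $\|\hat v_i-v_i\|_1\le4\epsilon+64\eta$. ∎

**Lemma A.2 (Estimation).** *For all $i$ and $t$, $|\hat g_i(t)-g_i(t)|\le40\eta(1+\mu_t)\le\xi$.*

*Proof.* Putting weight $g_i(t)$ on each anchor $t_i$ is feasible, and by (8) its residual is at most $\epsilon+4\epsilon\mu_t$. The optimal weights sum to at most $\mu_t+2\epsilon$. Using (8) again,

$$
\Big\|V\Big(g(t)-\sum_s\pi_sp_s\Big)\Big\|_1\le\epsilon+(\epsilon+4\epsilon\mu_t)+4\epsilon(\mu_t+2\epsilon).
$$

By (B), each entry of $g(t)-\sum_s\pi_sp_s$ has magnitude at most $\eta(2+8\mu_t+8\epsilon)$. By Lemma A.1, each entry of $\sum_s\pi_sp_s-\hat g(t)$ has magnitude at most $32\eta(\mu_t+2\epsilon)$. Adding these proves the first inequality. The second follows from $\mu_t\le\Gamma\sqrt{KL}$. ∎

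### A.2 Chaining

The next lemma loses only a factor $\sqrt K$, because a column next to an anchor involves at most $K+1$ frames.

**Lemma A.3 (Chaining).** *Suppose $\zeta$ is below a small universal constant and the onsets have been found correctly. Then the Chain step finds every successor, and $|\hat r_i/r_i-1|=O(\zeta)$.*

*Proof.* Let $i$ be non-final and let $j$ be a non-onset. Write $\chi=1$ if $j=i^+$, and $\chi=0$ otherwise.

Put $\tau=\tau_i$. By (2), (3) and Lemma A.1, the non-onset part of $g(\tau+1)$ is within $64\eta\Gamma\mu_\tau$ of $r_i\mu_\tau e_{i^+}$ in the 1-norm. By (C), the $K$ onset entries and the entry $i^+$ sum to at most $\Gamma\sqrt{K+1}$. Hence

$$
\mu_{\tau+1}\le\Gamma\sqrt{K+1}+64\eta\Gamma\mu_\tau .
$$

Apply Lemma A.2 at time $\tau+1$, and divide by $\|\tilde x_\tau\|_1\ge1/2$. Since $\big|\mu_\tau/\|\tilde x_\tau\|_1-1\big|\le2\eta$, we get $|F_{ij}-\chi r_i|=O(\zeta)$.

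Next put $\tau=\tau_j$, and let $i'$ be the predecessor of $j$. In the same way, the non-final part of $g(\tau-1)$ is within $64\eta\Gamma\mu_\tau$ of $r_{i'}^{-1}\mu_\tau e_{i'}$. The same calculation, with final labels in place of onsets, gives $|B_{ij}-\chi/r_i|=O(\zeta)$.

Since $\max(r_i,1/r_i)\ge1$, the successor of $i$ scores at least $1-O(\zeta)$. Every other non-onset scores $O(\zeta)$. The score used to define $\hat r_i$ is at least $1-O(\zeta)$ and has error $O(\zeta)$, which proves the last claim. ∎

### A.3 Proof of Theorem 2

In all three cases, a small enough $c$ makes $\eta$ and $\zeta$ small enough for Lemmas A.1–A.3. It remains to check the onset rules.

**Case (a).** We may assume $\xi\sqrt T\le\sqrt\delta/5$. By (A), all the vectors $g_j$ and $zg_i$ have 2-norm at least $1$. By Lemma A.2, each makes an angle of at most $\arcsin(\sqrt\delta/5)\le\sqrt\delta/4$ with its estimate. This gives the cosine bound in the theorem.

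If $j=i^+$, then $\angle(zg_i,g_j)=0$ by (2), so $j$ scores at most $\sqrt\delta/2$. If $j$ is an onset, then (U) gives $\angle(zg_i,g_j)\ge\arccos(1-\delta)\ge\sqrt{2\delta}$ for every $i$. So $j$ scores at least $(\sqrt2-\frac12)\sqrt\delta>\sqrt\delta/2$.

**Case (b).** We may assume $16\xi<\min\{1/\Gamma,(\delta/(KT))^{1/3}\}$. Put $\bar g_i=g_i/\|g_i\|_\infty$, and extend it by zero to all integer times. By (E), a delay of one step discards nothing, so $\bar g_{i^+}=z\bar g_i$. Lemma A.2 and $\|g_i\|_\infty\ge1$ give $\|f_i-\bar g_i\|_\infty\le2\xi$. Therefore every pair $i\to i^+$ is an arc, and every arc $i\to j$ satisfies

$$
\|z\bar g_i-\bar g_j\|_\infty\le8\xi. \tag{9}
$$

Two distinct rows $\bar g_j$ and $\bar g_{j'}$ differ by at least $1/\Gamma>16\xi$ at the anchor of $j$. By (9), all in-degrees and out-degrees are at most one. Each component of the graph is thus a path or a cycle, made of whole motifs placed end to end. The rule is correct if there is no cycle.

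Suppose a cycle consists of $q\le K$ motifs. Let $i\to j$ be an arc on it that ends at an onset. Going once around the cycle, we meet an error of at most $8\xi$ at each of the $q$ junctions, and none elsewhere. Hence

$$
|\bar g_j(t+qL)-\bar g_j(t)|\le8K\xi\qquad\text{for every integer } t .
$$

Start at a time where $\bar g_j=1$, and advance in steps of $qL$. We meet at least $1/(16K\xi)$ values that are at least $1/2$, so $\|\bar g_j\|_2^2\ge1/(64K\xi)$. By (U) and (9),

$$
\delta\le\sin^2\angle(z\bar g_i,\bar g_j)\le\frac{\|z\bar g_i-\bar g_j\|_2^2}{\|\bar g_j\|_2^2}\le(16\xi)^3KT<\delta,
$$

a contradiction.

**Case (c).** If $\|\tilde x_{t-1}\|_1\le\epsilon$, then $\mu_{t-1}\le2\epsilon$. By (2) and (3), the non-onset entries of $g(t)$ sum to at most $2\epsilon\Gamma$. So $\mu_t\le\Gamma\sqrt K+2\epsilon\Gamma$, and Lemma A.2 bounds the estimation error at time $t$ by $O(\zeta)$. Every non-onset therefore scores $O(\zeta)$. By (R), every onset scores at least $1-O(\zeta)$. ∎
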